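\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\fin}{$\hfill\Box$\par\bigskip}
\begin{document}

\title{Monotone optimal policies for finite horizon risk-sensitive speed control of queues with unbounded rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We determine when the optimal service speed increases with the queue lengths, under an exponential utility and over a finite horizon. Rates and costs may be unbounded, but have bounded increments. For birth and death processes with nondecreasing costs we give an explicit necessary and sufficient condition; the horizon is restricted only if the controller is risk-averse and the birth rate increases somewhere. In particular, the $M/M/\infty$ example of Guo, Liu and Zhang has an optimal threshold policy. Without a terminal cost, its optimal speed is nonincreasing in both the risk aversion and the arrival rate. We then consider two or more $M/M/s$ stations sharing one speed, with nonnegative linear costs and data that are piecewise constant in time, and classify the systems that always have a monotone optimal policy. For a risk-neutral controller, or a risk-seeking one facing a common holding rate, these are exactly the systems in which each station has one or infinitely many servers. For a risk-averse controller facing common cost coefficients, they are exactly the systems of infinite-server stations with equal service rates.
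\bigskip

\section{Introduction}

The existence theory for risk-sensitive CTMDPs (continuous-time Markov decision processes) over a finite horizon is well developed. Bounded models were treated in \cite{GS}, unbounded transition rates in \cite{Wei}, and nonnegative unbounded costs in \cite{GZ}. Guo, Liu and Zhang \cite{GLZ} allowed unbounded rates together with unbounded costs of either sign, and games on Borel spaces were studied in \cite{ZGX}. The motivating example in \cite{GLZ} is an $M/M/\infty$ queue whose servers all run at one adjustable speed. The theory provides a measurable optimal policy for it, but does not say whether a longer queue should be served faster.

For risk-neutral criteria, questions of this kind go back to \cite{Crabill,Lippman75,Serfozo}; see \cite{WS,Koole} for networks. The usual proof uniformizes the process and propagates convexity or submodularity through value iteration. Unbounded rates call for an approximation that preserves the structure \cite{Lippman76,BBS}. The closest model is that of Feinberg and Zhang \cite{FZ}, who switch the whole capacity of an $M/M/\infty$ queue on and off, and obtain threshold results for the risk-neutral average cost. They include switching costs, which we do not. Structural results under exponential utility in discrete time can be found in \cite{AF,SGM}.

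The usual argument does not apply to the example of \cite{GLZ}. The rates are unbounded, and the optimal certainty equivalent turns out to be concave in the queue length. We work instead with a nonlinear function of its increments, which we call the index. It measures the worth of one more unit of speed, and we control its evolution by a maximum principle on the untruncated state space. This gives the following results.
\begin{itemize}
\item For a birth and death process, Theorem \ref{T1} gives an explicit inequality on the rates and the holding cost that is necessary and sufficient for monotone policies to be optimal whatever the cost of speed. It holds for $M/M/s$ queues with convex holding costs, for every $s\le\infty$ and every risk parameter. The standing assumptions are in Condition \ref{C}.
\item Theorem \ref{T2} describes the optimal policy in the example of \cite{GLZ}. It is a threshold policy for all values of the parameters. Without a terminal cost, each state switches at most once, the threshold is constant when enough time remains, and greater risk aversion can only raise it.
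\item Theorems \ref{T3} and \ref{T4} classify the systems of parallel $M/M/s$ stations with a common speed and linear costs that always have a monotone optimal policy. The answer depends on the sign of the risk parameter. Monotonicity survives in any number of dimensions for risk-neutral and risk-seeking controllers, provided that each station has one or infinitely many servers and, in the risk-seeking case, the holding rates agree. Under any positive risk aversion it survives only when the system is a single queue in disguise. It already fails in the example of \cite{GLZ} with two classes of customers whose service rates differ, however slightly.
\end{itemize}
To our knowledge these characterizations are new, although the risk-neutral sufficiency statement for a single-server queue is classical. Several tools are standard. The compactness step in Lemma \ref{Lex} follows \cite{GLZ}. Lemma \ref{Lmax} combines a tangency condition of Nagumo type with an iteration of Ovsyannikov type. Lemma \ref{L4} is a quantitative form of a familiar fact from lattice programming \cite{Topkis}.

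Section \ref{Smodel} sets up the problem and Section \ref{Spre} collects the tools. One station is treated in Section \ref{Sone}, and parallel stations in Section \ref{Spar}. Section \ref{Scon} concludes.

\section{Model description}\label{Smodel}

\textbf{Notation:} The set $\mathbb{Z}_+^d$ carries the coordinatewise order, $e_k$ is the $k$-th unit vector, and $|x|:=x_1+\dots+x_d$. We put $D_k\psi(x):=\psi(x+e_k)-\psi(x)$ and call these numbers the increments of $\psi$. The letter $K$ denotes a constant that may change from line to line, and does not depend on the state or on the time in $[0,T]$. For a risk parameter $\gamma\in\mathbb{R}$, let
\[
u(p):=\frac{e^{\gamma p}-1}{\gamma},\qquad \bar u(p):=-u(-p)=\frac{1-e^{-\gamma p}}{\gamma},
\]
with $u(p)=\bar u(p)=p$ if $\gamma=0$. Both functions are increasing, and
\begin{equation}\label{ids}
\bar u'(p)=e^{-\gamma p}=1-\gamma\bar u(p),\qquad u(p)=e^{\gamma p}\bar u(p).
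\end{equation}

The state space is $S=\mathbb{Z}_+^d$. The action is a speed $a$ from a nonempty compact set $A\subset[0,\infty)$. The possible transitions have the rates
\[
q(x+e_k|x,a)=\lambda_k(x_k),\qquad q(x-e_k|x,a)=\nu_k(x_k)+a\,m_k(x_k),
\]
where $\nu_k(0)=m_k(0)=0$. Thus $\lambda_k$, $\nu_k$ and $m_k$ describe the arrivals, the abandonments and the service capacity at station $k$. Terms involving $x-e_k$ are omitted when $x_k=0$. The cost rate is $h(x)+\kappa(a)$, where the effort cost $\kappa$ is continuous on $A$. The terminal cost is $g(x)$.

We allow all randomized history-dependent policies $\pi$. These, and the controlled process $\xi_t$, are defined in Section 2 of \cite{GLZ}. The problem is to minimize the certainty equivalent
\[
J_T(\pi,x):=\frac1\gamma\log\mathbb{E}^\pi_x\left[e^{\gamma Y}\right],\qquad
Y:=\int_0^T\!\!\int_A\big(h(\xi_t)+\kappa(a)\big)\pi(da|\omega,t)\,dt+g(\xi_T),
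\]
with $J_T(\pi,x):=\mathbb{E}^\pi_x[Y]$ if $\gamma=0$. The controller is risk-averse if $\gamma>0$ and risk-seeking if $\gamma<0$. The criterion of \cite{GLZ} is $e^{J_T}$ with $\gamma=1$. A policy is \emph{optimal} if it minimizes $J_T(\cdot,x)$ for every $x$. A \emph{monotone policy} is a deterministic Markov policy $f$ such that $f(t,\cdot)$ is nondecreasing for each $t$.

The \emph{index} of a function $\psi$ on $S$ is
\[
z(x):=\sum_k m_k(x_k)\,r_k(x),\qquad r_k(x):=\bar u\big(\psi(x)-\psi(x-e_k)\big).
\]
Let
\[
G(\zeta):=\min_{a\in A}\{\kappa(a)-a\zeta\},
\]
and let $a^*(\zeta)$ be the smallest minimizer. The function $G$ is concave, nonincreasing and Lipschitz, and $a^*$ is nondecreasing. We use the remaining time $\tau=T-t$ as the time variable, and a prime denotes $\partial/\partial\tau$. The optimality equation is
\begin{equation}\label{OE}
\psi'(\tau,x)=h(x)+\sum_k\lambda_k(x_k)\,u\big(D_k\psi(\tau,x)\big)-\sum_k\nu_k(x_k)\,r_k(\tau,x)+G\big(z(\tau,x)\big),\qquad\psi(0,\cdot)=g,
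\end{equation}
where $r_k(\tau,\cdot)$ and $z(\tau,\cdot)$ are formed from $\psi(\tau,\cdot)$. For $\gamma=1$, the substitution $\varphi=e^\psi$ turns it into the equation of \cite{GLZ}. A solution is \emph{regular} if its increments are bounded on $[0,T]\times S$.

In a \emph{multi-period problem}, the horizon is divided into finitely many intervals, each with its own $\lambda_k$, $h$, $A$ and $\kappa$. Equation (\ref{OE}) is then solved one period after another. We number the periods backwards from the terminal time.

\section{Preliminaries}\label{Spre}

\begin{con}\label{C}
\begin{itemize}
\item[(a)] The sequences $\lambda_k,\nu_k,m_k$ are nonnegative with bounded increments. Moreover, $\nu_k$ and $m_k$ are nondecreasing, and $m_k(1)>0$.
\item[(b)] The functions $h$ and $g$ are nondecreasing, with increments at most $H$ and $b_0$, respectively.
\item[(c)] For some upper bound $\beta\ge0$ on the increments of the $\lambda_k$, the solution of $b'=H+\beta u(b)$, $b(0)=b_0$, is finite on $[0,T]$.
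\end{itemize}
\end{con}

Part (c) always holds for small $T$. It holds for all $T$ if $\gamma\le0$ or if the arrival rates are nonincreasing. We begin with a verification result.

\begin{lem}\label{Lver}
Suppose that Condition \ref{C}(a) holds, that $h$ and $g$ have bounded increments, and that $\psi$ is a regular solution of (\ref{OE}). Then $\psi(T,x)=\min_\pi J_T(\pi,x)$. A deterministic Markov policy $f$ is optimal if and only if, for each $x$ and almost every $t$, the speed $f(t,x)$ attains the minimum in $G(z(T-t,x))$. In particular,
\[
f^*(t,x):=a^*(z(T-t,x))
\]
is optimal. The same holds in a multi-period problem.
\end{lem}

\pf The jump rate at $x$ is at most $K(1+|x|)$, and each jump changes $|x|$ by one. Hence the number of jumps is dominated by a linear birth process. This remains true if the rates are multiplied by bounded factors.

Fix $\pi$ and $x$, and let $T_n$ be the jump times. For a neighbour $y$ of $\xi_{t-}$, put
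\[
q_t(y):=\int_Aq(y|\xi_{t-},a)\pi(da|\omega,t),\qquad\Delta_t(y):=\psi(T-t,y)-\psi(T-t,\xi_{t-}).
\]
Write $z_t:=z(T-t,\xi_t)$. Expanding $\psi(T-t,\xi_t)$ along the path and using (\ref{OE}), we get $Y=\psi(T,x)+\Lambda+R$, where
\begin{align*}
\Lambda&:=\int_0^T\!\!\int_A\big(\kappa(a)-az_t-G(z_t)\big)\pi(da|\omega,t)\,dt\ge0,\\
R&:=\sum_{T_n\le T}\Delta_{T_n}(\xi_{T_n})-\int_0^T\sum_yq_t(y)\,u(\Delta_t(y))\,dt.
\end{align*}
If $\gamma=0$, then $R$ has mean zero, and $J_T(\pi,x)=\psi(T,x)+\mathbb{E}_x^\pi[\Lambda]$. If $\gamma\ne0$, let $\tilde{\mathbb{P}}$ be the law with the intensities $e^{\gamma\Delta_t(y)}q_t(y)$. Both laws are nonexplosive. So they are equivalent on $[0,T]$, with likelihood ratio $e^{\gamma R}$; see \cite{Jacod}. Hence
\[
J_T(\pi,x)=\psi(T,x)+\gamma^{-1}\log\tilde{\mathbb{E}}\left[e^{\gamma\Lambda}\right].
\]
In both cases $J_T(\pi,x)\ge\psi(T,x)$, with equality if and only if $\Lambda=0$ almost surely. The assertion about $f$ follows, because the process stays at $x$ throughout $[0,T]$ with positive probability. Nothing changes if the data are piecewise constant in time. \fin

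\begin{lem}\label{Lex}
Under Condition \ref{C}, equation (\ref{OE}) has exactly one regular solution, and it satisfies $0\le D_k\psi(\tau,x)\le b(\tau)$.

This solution is stable in the following sense. Consider a sequence of models with the same $m_k,\nu_k,H,b_0,\beta$. If $\lambda_k,h,g$ converge pointwise, and $G$ locally uniformly, to those of a given such model, then the solutions converge pointwise to its solution.
\end{lem}

\pf Uniqueness follows from Lemma \ref{Lver}, applied to each horizon. For existence, restrict (\ref{OE}) to $\{0,\dots,N\}^d$ and replace $\lambda_k(N)$ by $0$. This finite system has a global solution. Indeed, it is globally Lipschitz if $\gamma=0$. Otherwise it is globally Lipschitz, and preserves positivity, in the variables $e^{\gamma\psi}$.

Suppose that at some time the largest increment is $P=D_k\psi(x)>0$, and put $y=x+e_k$. For $l\ne k$, maximality gives
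\[
D_l\psi(y)\le D_l\psi(x),\qquad r_l(y)\ge r_l(x),
\]
whenever these quantities are defined. It also gives
\[
\lambda_k(y_k)u(D_k\psi(y))-\lambda_k(x_k)u(P)\le\beta u(P),\qquad m_k(y_k)r_k(y)\ge m_k(x_k)r_k(x),
\]
and the last inequality holds with $\nu_k$ in place of $m_k$. In particular $z(y)\ge z(x)$. Subtracting (\ref{OE}) at $x$ from (\ref{OE}) at $y$, we find $P'\le H+\beta u(P)$ almost everywhere on $\{P>0\}$. Hence all increments are at most $b(\tau)$. If $P<0$ is instead the smallest increment, the displayed inequalities are reversed, and $P'\ge\beta u(P)$. Hence all increments stay nonnegative.

For each $x$, the derivative $\psi'(\cdot,x)$ is now bounded uniformly in $N$. The Arzel\`a--Ascoli theorem and a diagonal argument give a limit point, which solves the integrated form of (\ref{OE}). The same compactness argument, together with uniqueness, proves stability. \fin

The next lemma is the maximum principle that replaces uniformization.

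\begin{lem}\label{Lmax}
Let $(y_\iota)$ be a family of continuously differentiable functions on $[0,T]$. Suppose that each has a level in $\mathbb{Z}_+$, with finitely many functions on each level. Let $U_n(\tau)$ be the maximum of $y_\iota(\tau)^+$ over the levels at most $n$. Assume that every function of level $n$ satisfies $y_\iota(0)\le0$, $y_\iota\le K(1+n)$, and
\[
y_\iota'\le K(1+n)\,U_{n+1}\quad\text{whenever }y_\iota>0.
\]
Then $y_\iota\le0$ on $[0,T]$ for all $\iota$.
\end{lem}

\pf Suppose that all $U_n$ vanish at $\tau_0$. Then $U_n(\tau)\le K(1+n)\int_{\tau_0}^\tau U_{n+1}$ for $\tau\ge\tau_0$. After $j$ iterations,
\[
U_n(\tau)\le K\,\frac{(n+j+1)!}{n!\,j!}\,\big(K(\tau-\tau_0)\big)^j .
\]
This tends to zero as $j\to\infty$ if $K(\tau-\tau_0)\le1/2$. Finitely many such steps cover $[0,T]$. \fin

If $z(\tau,\cdot)$ is nondecreasing for all $\tau$, then $f^*$ is a monotone optimal policy. We shall need the following converse.

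\begin{lem}\label{Lkink}
Suppose that Condition \ref{C} holds in each period, and that $A=\{a_0\}$ and $\kappa=0$ in the period containing $\tau=T$. Suppose also that $z(T,x)>z(T,y)$ for some $x\le y$. Then there are $\varepsilon,\rho>0$ such that no monotone policy is optimal once this period is given the data $A=[a_0,a_0+\varepsilon]$ and $\kappa(a)=\rho(a-a_0)$.
\end{lem}

\pf Choose $\rho$ with $z(T,x)>\rho>z(T,y)$. By stability, these inequalities persist in the modified problem when $\varepsilon$ is small. By continuity, they then hold for $\tau$ near $T$. By Lemma \ref{Lver}, an optimal deterministic Markov policy uses $a_0+\varepsilon$ at $x$ and $a_0$ at $y$ for almost all small $t$. \fin

\section{Optimality results for one station}\label{Sone}

In this section $d=1$, and we write the state as a subscript. For $\zeta\ge0$ and $i\ge0$ with $m_{i+1}>\gamma\zeta$, put
\[
W_i(\zeta):=h_i+\frac{\lambda_i\zeta}{m_{i+1}-\gamma\zeta}-\frac{\nu_i\zeta}{\max\{m_i,\gamma\zeta\}},
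\]
where the last term is omitted for $i=0$. For $i\ge1$ with $m_i>\gamma\zeta$, put
\[
v_i(\zeta):=(m_i-\gamma\zeta)\big(W_i(\zeta)-W_{i-1}(\zeta)\big).
\]
We consider terminal costs whose index is nondecreasing. This class contains all nondecreasing convex $g$. It cannot be enlarged, as Lemma \ref{Lkink} with a short horizon shows.

\begin{thm}\label{T1}
Fix $\gamma\in\mathbb{R}$, and fix $\lambda,\nu,m,h$ as in Condition \ref{C}. The following are equivalent.
\begin{itemize}
\item[(a)] A monotone optimal policy exists for all $A,\kappa,g,T$ such that Condition \ref{C} holds and $g$ has a nondecreasing index.
\item[(b)] $v_i(\zeta)\le v_{i+1}(\zeta)$ for all $i\ge1$ and $\zeta\ge0$ with $m_i>\gamma\zeta$.
\end{itemize}
When they hold, $z_i(\tau)$ is nondecreasing in $i$ in each of the problems in (a).
\end{thm}

\pf We have $z_0=0$, and $z_i=m_ir_i$ with $r_i\in I:=[0,\bar u(b(T))]$ for $i\ge1$. On $I$, the function $1-\gamma r$ is bounded away from zero. By (\ref{ids}) and (\ref{OE}),
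\begin{equation}\label{z1}
z_i'=\Phi_i(r_{i-1},r_i,r_{i+1})+m_i(1-\gamma r_i)\big(G(z_i)-G(z_{i-1})\big),
\end{equation}
where
\[
\Phi_i(r^-,r,r^+):=m_i(1-\gamma r)\Big(h_i-h_{i-1}+\frac{\lambda_ir^+}{1-\gamma r^+}-\frac{\lambda_{i-1}r}{1-\gamma r}-\nu_ir+\nu_{i-1}r^-\Big).
\]
The argument $r^-$ plays no role for $i=1$. The function $\Phi_i$ is nondecreasing in $r^-$ and in $r^+$. For $r,r^+\in I$ and bounded $r^-$, its partial derivatives are at most $Kim_i$ in absolute value. Also $m_{i+1}\le Km_i$ for $i\ge1$. Finally, if $m_i>\gamma\zeta$, then
\begin{equation}\label{flat}
v_i(\zeta)=\Phi_i(r^*_{i-1},r^*_i,r^*_{i+1}),\qquad\text{where }r_j^*:=\zeta/\max\{m_j,\gamma\zeta\}\text{ for }j\ge1.
\end{equation}

Assume (b). We apply Lemma \ref{Lmax} to $y_i:=z_i-z_{i+1}$, with level $i$. Note that $y_0\le0$. Consider a time at which $y_i>0$, and put $U:=U_{i+1}$ and $\zeta:=z_{i+1}$. Since $0\le\zeta<m_ir_i$, we have $m_i>\gamma\zeta$, and $r_j^*\in I$ for $j\ge i$. Moreover,
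\[
r_i^*\le r_i\le r_i^*+\frac U{m_i},\qquad r_{i+1}=r^*_{i+1},\qquad r_{i+2}\ge r^*_{i+2}-\frac U{m_{i+2}}.
\]
If $i\ge2$, then $r^*_{i-1}\le K$. In that case $z_{i-1}\le\zeta+2U$ and $\gamma r_{i-1}<1$ give $r_{i-1}\le r^*_{i-1}+2U/m_{i-1}$. The properties of $\Phi$ and (\ref{flat}) now yield
\[
\Phi_i(r_{i-1},r_i,r_{i+1})\le v_i(\zeta)+KiU,\qquad\Phi_{i+1}(r_i,r_{i+1},r_{i+2})\ge v_{i+1}(\zeta)-KiU.
\]
Furthermore, $G(z_i)-G(z_{i-1})\le KU$ and $G(z_{i+1})-G(z_i)\ge0$. So (\ref{z1}) and (b) give $y_i'\le KiU$. By Lemma \ref{Lmax}, the index is nondecreasing at all times, and (a) holds.

Conversely, suppose that $v_i(\zeta)>v_{i+1}(\zeta)$ for some $i$ and $\zeta$ as in (b). Take $A=\{0\}$ and $\kappa=0$. Choose $g$ so that $r_j(0)=\min\{\zeta/m_j,\bar u(b_0)\}$ for $j\ge1$. Its increments lie in $[0,b_0]$, and its index is nondecreasing. For large $b_0$ we have $r_j(0)=r_j^*$ for $j\ge i$. If $i\ge2$, then $r_{i-1}(0)\to r^*_{i-1}$ as $b_0\to\infty$. Hence, for large $b_0$,
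\[
z_i(0)=z_{i+1}(0)=\zeta,\qquad z_i'(0)>z_{i+1}'(0).
\]
For small $T$, Condition \ref{C} holds and $z_i(T)>z_{i+1}(T)$. By Lemma \ref{Lkink}, (a) fails. \fin

\begin{cor}\label{Cor}
In the setting of Theorem \ref{T1}, suppose that $\lambda_i\equiv\lambda$, $\nu=0$, $m$ is concave and $h$ is convex. Then (a) and (b) hold for every $\gamma\in\mathbb{R}$. This covers the $M/M/s$ queue for $1\le s\le\infty$.
\end{cor}

\pf Here
\[
v_i(\zeta)=(m_i-\gamma\zeta)(h_i-h_{i-1})-\lambda\zeta\,\frac{m_{i+1}-m_i}{m_{i+1}-\gamma\zeta}.
\]
The first product is nondecreasing in $i$, and the fraction is nonincreasing. \fin

\begin{example}\rm
Consider a population with immigration, in which $\lambda_i=\lambda+\beta i$, $\nu=0$, $m_i=i$ and $h_i=Ci$, with $\beta,C>0$. Then
\[
v_{i+1}(\zeta)-v_i(\zeta)=C+\frac{\zeta(\lambda-\beta+\beta\gamma\zeta)}{(i+1-\gamma\zeta)(i+2-\gamma\zeta)}.
\]
For $\gamma=0$, property (a) of Theorem \ref{T1} therefore holds if and only if $\lambda\ge\beta$. For $\gamma<0$, the infimum of the fraction is $-\beta/|\gamma|$. So (a) holds if and only if $|\gamma|C\ge\beta$, whatever the immigration rate.
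\end{example}

We turn to Example 3.1 of \cite{GLZ}. It is the case of the next theorem in which $\gamma=1$, $A$ is an interval and $\kappa(a)=a$.

\begin{thm}\label{T2}
Let $\lambda_i\equiv\lambda$, $\nu=0$, $m_i=i$, $h_i=Ci$ and $g_i=\theta i$, where $C>0$ and $\gamma,\theta\in\mathbb{R}$.
\begin{itemize}
\item[(a)] If $\theta\ge0$, or if $\kappa$ is nondecreasing, then $f^*$ is a monotone optimal policy. If $\theta<0$ and $\kappa$ is nondecreasing, there is $\tau_0\le|\theta|/C$ such that $f^*$ uses $\min A$ for $\tau\le\tau_0$, and for $\tau\ge\tau_0$ acts as it would with $\theta=0$ and remaining time $\tau-\tau_0$.
\item[(b)] Let $\theta=0$. Then $\psi(\tau,\cdot)$ is concave. The optimal speed $a^*(z_i(\tau))$ is nondecreasing in $\tau$ and $C$, and nonincreasing in $\gamma$ and $\lambda$.
\item[(c)] Let $\theta=0$, $A=[\underline a,\overline a]$ with $\underline a<\overline a$, and $\kappa(a)=\rho a$ with $\rho>0$. Then $f^*$ uses $\overline a$ if $i\ge N(\tau)$, and $\underline a$ otherwise. The threshold $N(\tau)$ is finite for $\tau>0$, nonincreasing, and equal to a constant $N_\infty$ for large $\tau$. Moreover,
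\[
N_\infty\le\big\lfloor\rho\max\{\gamma,\overline a/C\}\big\rfloor+1,
\]
with equality if $\gamma C\ge\overline a$. The stationary policy with threshold $N_\infty$ minimizes the average criterion $\limsup_{T\to\infty}J_T(\pi,i)/T\in[0,\infty]$ for every $i$.
\end{itemize}
\end{thm}

\pf (a) For $\theta\ge0$, apply Corollary \ref{Cor}. Let $\theta<0$ and $\underline a=\min A$. Since $\kappa$ is nondecreasing, $a^*(\zeta)=\underline a$ for $\zeta\le0$. Define $p$ and $\alpha$ by
\[
p'=C-\underline a\,\bar u(p),\quad p(0)=\theta,\qquad\alpha'=\lambda u(p)+\kappa(\underline a),\quad\alpha(0)=0.
\]
Then $p$ reaches $0$ at a time $\tau_0\le|\theta|/C$, and $\alpha(\tau)+p(\tau)i$ solves (\ref{OE}) on $[0,\tau_0]$. At $\tau_0$ it is constant in $i$. So it can be continued by the solution for $\theta=0$, shifted in time and increased by $\alpha(\tau_0)$. Now apply Lemma \ref{Lver}.

(b) Equation (\ref{z1}) becomes
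\[
r_i'=F_i(r):=(1-\gamma r_i)B_i(r)+\lambda\,\frac{r_{i+1}-r_i}{1-\gamma r_{i+1}},\qquad B_i(r):=C+G(ir_i)-G((i-1)r_{i-1}).
\]
On sequences with values in a compact subset of $\{r\ge0:\gamma r<1\}$, the function $F_i$ is $Ki$-Lipschitz, and is nondecreasing in $r_{i-1}$ and $r_{i+1}$. Lemma \ref{Lmax}, applied to differences, gives a comparison principle for such sequences: a subsolution that starts below a supersolution stays below it. In particular $r$ is nondecreasing in $C$. Comparing $r(\cdot)$ with $r(\cdot+t)$, and using $r(t)\ge0=r(0)$, we see that $r$ is nondecreasing in $\tau$.

For concavity, apply Lemma \ref{Lmax} to $y_i:=r_{i+1}-r_i$, $i\ge1$. Suppose that $y_i>0$, and let $\hat r$ be the constant sequence with value $r_i$. Then
\[
F_{i+1}(r)\le F_{i+1}(\hat r)+KiU_{i+1},\qquad F_i(r)\ge F_i(\hat r)-KiU_{i+1}.
\]
Since $G$ is concave, $F_{i+1}(\hat r)\le F_i(\hat r)$. Hence $r_{i+1}\le r_i$ at all times, which is the concavity of $\psi$. It follows that $r$ is a supersolution for every larger arrival rate, so $r$ is nonincreasing in $\lambda$.

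Finally, $r_i'\ge0$ and $r_{i+1}\le r_i$ force $B_i(r)\ge0$. So neither term of $F_i(r)$ decreases if $\gamma$ is lowered while $r$ is kept fixed. Thus $r$ is a subsolution for every smaller risk parameter, and $r$ is nonincreasing in $\gamma$. Since $z_i=ir_i$ and $a^*$ is nondecreasing, (b) follows.

(c) Put $N(\tau):=\min\{i:z_i(\tau)>\rho\}$. Let $\eta'=(1-\gamma\eta)(C-\overline a\eta)$ with $\eta(0)=0$. Then $\eta$ increases strictly to $1/\max\{\gamma,\overline a/C\}$. The constant sequence $\eta$ is a subsolution, so $z_i(\tau)\ge i\eta(\tau)$. If $\gamma>0$, we also have $z_i(\tau)<i/\gamma$ for $i\ge1$. These bounds and (b) give the assertions about $N$.

Choose $\tau_1$ with $N(\tau_1)=N_\infty$, and let $f_\infty$ be the stationary policy. The optimal policy for the horizon $T+\tau_1$ agrees with $f_\infty$ up to time $T$. Since all costs are nonnegative,
\[
J_T(f_\infty,i)\le\psi(T+\tau_1,i)\le J_{T+\tau_1}(\pi,i)
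\]
for every $\pi$. Divide by $T$ and let $T\to\infty$. \fin

The dependence on $\gamma$ has an intuitive explanation. Speed is paid for longest in those outcomes in which service turns out to be slow, and a risk-averse controller gives them the most weight. A static counterpart is the observation of \cite{DE} that risk aversion need not increase self-protection.

\section{Optimality results for parallel stations}\label{Spar}

Now let $d\ge2$. Station $k$ has $s_k\in\{1,2,\dots,\infty\}$ servers, each working at rate $a\mu_k$, where $\mu_k>0$. Thus
\[
\lambda_k(\cdot)\equiv\lambda_k,\quad\nu_k=0,\quad m_k(i)=\mu_k\min\{i,s_k\},\quad h(x)=\sum_kh_kx_k,\quad g(x)=\sum_k\theta_kx_k,
\]
with $\lambda_k,h_k,\theta_k\ge0$. Condition \ref{C} holds for every horizon. We fix $\gamma$, $s_k$ and $\mu_k$, and let the remaining data vary.

\begin{thm}\label{T3}
Let $\gamma\le0$. Consider all multi-period problems, subject to $h_1=\dots=h_d$ in each period if $\gamma<0$. Every such problem has a monotone optimal policy if and only if $s_k\in\{1,\infty\}$ for all $k$.
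\end{thm}

\begin{thm}\label{T4}
Let $\gamma>0$. Consider all multi-period problems with $\theta_1=\dots=\theta_d$ and with $h_1=\dots=h_d$ in each period. Every such problem has a monotone optimal policy if and only if $s_1=\dots=s_d=\infty$ and $\mu_1=\dots=\mu_d$.

If the $\mu_k$ are not all equal, there is a counterexample with one period, an interval of speeds, a linear effort cost, and positive arrival and holding rates.
\end{thm}

The proofs need three lemmas. We write
\[
p_l:=D_l\psi,\qquad w_l(x):=e^{-\gamma p_l(x-e_l)}=1-\gamma r_l(x),\qquad\Gamma_l(x):=G(z(x-e_l))-G(z(x)),
\]
and $m_l^+(i):=m_l(i+1)-m_l(i)$. In both theorems, $\gamma h_l=\gamma h_1$ for all $l$. The lemmas concern a single period, so its terminal cost may be any function as in Condition \ref{C}(b).

\begin{lem}\label{Lz}
If $\gamma h_l=\gamma h_1$ for all $l$, then
\begin{align}
z'(x)={}&\sum_lh_lm_l(x_l)-\gamma h_1z(x)-\sum_l\lambda_lm_l^+(x_l)\,u(p_l(x))\nonumber\\
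&+\sum_l\lambda_le^{\gamma p_l(x)}D_lz(x)-\sum_lm_l(x_l)w_l(x)\Gamma_l(x).\label{zd}
\end{align}
\end{lem}

\pf We have $z'(x)=\sum_km_k(x_k)w_k(x)\big(\psi'(x)-\psi'(x-e_k)\big)$. Insert (\ref{OE}). The holding cost gives the first two terms of (\ref{zd}), and $G$ gives the last. For the arrivals, use
\[
w_k(x)\big(u(p_l(x))-u(p_l(x-e_k))\big)=e^{\gamma p_l(x)}\big(r_k(x+e_l)-r_k(x)\big).
\]
This identity is immediate for $\gamma=0$, and otherwise follows on writing both sides in terms of $e^{\gamma\psi}$. Now
\[
\sum_km_k(x_k)\big(r_k(x+e_l)-r_k(x)\big)=D_lz(x)-m_l^+(x_l)\,\bar u(p_l(x)),
\]
and (\ref{ids}) completes the proof. \fin

\begin{lem}\label{L4}
Let $F$ be convex, nondecreasing and $L$-Lipschitz on an interval containing $a_0,a_1,a_2,a_3$ and $a_1+a_2-a_0$. Let $\delta\ge0$. Suppose that $a_3-a_2-a_1+a_0\ge-\delta$, and that $a_1-a_0$ and $a_2-a_0$ are both at least $-\delta$ or both at most $\delta$. Then
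\[
F(a_3)-F(a_2)-F(a_1)+F(a_0)\ge-3L\delta.
\]
\end{lem}

\pf We have $F(a_3)\ge F(a_1+a_2-a_0)-L\delta$. If $(a_1-a_0)(a_2-a_0)\ge0$, convexity gives $F(a_1+a_2-a_0)-F(a_2)-F(a_1)+F(a_0)\ge0$. Otherwise one of the two differences has absolute value at most $\delta$, and this expression is at least $-2L\delta$. \fin

A \emph{clearing period} with price $\rho>0$ is a period without arrivals or holding costs in which $A=[0,1]$ and $\kappa(a)=\rho a$.

\begin{lem}\label{Lclear}
Let the terminal cost $g$ of a clearing period have a nondecreasing index $z^0$. As $\tau\to\infty$, $\psi(\tau,\cdot)$ converges pointwise to a function $\hat\psi$ with index $\min\{z^0,\rho\}$. Moreover, $\hat\psi=g$ on $\{z^0\le\rho\}$.
\end{lem}

\pf Here $\psi'=G(z)=-(z-\rho)^+$. If $z^0(x)\le\rho$, the equations at the states below $x$ form a closed finite system, of which $g$ is a stationary solution. If $z^0(x)>\rho$, then (\ref{zd}) and $G\le0$ give $z'(x)\ge-K|x|(z(x)-\rho)^+$, so $z(x)$ stays above $\rho$. The function $\psi(\cdot,x)$ is nonincreasing and bounded below by $\psi(\cdot,0)=g(0)$. Hence $\psi$ and $z$ converge, and the limit of $z(x)$ cannot exceed $\rho$. \fin

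\par\noindent\textit{Proof of Theorem \ref{T3}: sufficiency.} Let $s_k\in\{1,\infty\}$ for all $k$. Call a pair $(j,k)$ admissible if $j\ne k$, or if $j=k$ and $s_j=\infty$. Put $\sigma_{jk}:=D_jD_k\psi$. We show that the two properties
\begin{equation}\label{cone}
\sigma_{jk}\le0\ \text{ for admissible }(j,k),\qquad D_jz\ge0\ \text{ for all }j,
\end{equation}
are jointly preserved through a period. They hold for a linear terminal cost, so this suffices.

We apply Lemma \ref{Lmax} to the functions $(1+|x|)\sigma_{jk}(x)$, with $(j,k)$ admissible, and $-D_jz(x)$, all with level $|x|$. By Lemma \ref{Lex}, the $p_l$ are nonnegative and bounded, and $0\le z(x)\le K|x|$. This gives the growth bound. Fix $x$, and put
\[
n:=|x|,\qquad U:=U_{n+1},\qquad\delta:=2U/(1+n).
\]
At the states of levels $n-1$, $n$ and $n+1$, we have $\sigma_{jk}\le\delta$ for admissible pairs, and $D_jz\ge-U$. Recall that $\bar u$ is convex, because $\gamma\le0$.

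\smallskip
\emph{Step 1.} Suppose that $\sigma_{jk}(x)>0$ for an admissible pair. We claim that, for each $l$,
\begin{equation}\label{claim}
D_jD_k[u(p_l)](x)\le K\delta,\qquad D_jD_k[m_lr_l](x)\ge-Kn\delta,
\end{equation}
where $m_lr_l$ denotes the $l$-th term of the index.

First let $l\notin\{j,k\}$. Consider $-p_l$ at the four states $x$, $x+e_j$, $x+e_k$, $x+e_j+e_k$. Its first differences are $-\sigma_{jl}(x)$ and $-\sigma_{kl}(x)$, and its second difference is $\sigma_{jk}(x)-\sigma_{jk}(x+e_l)$. All three are at least $-\delta$. Since $u(p)=-\bar u(-p)$, Lemma \ref{L4} gives the first inequality. If $x_l\ge1$, consider $p_l$ at the same four states shifted by $-e_l$. Its first differences are at most $\delta$, and its second difference is $\sigma_{jk}(x)-\sigma_{jk}(x-e_l)\ge-\delta$. Lemma \ref{L4} gives the second inequality.

By symmetry it remains to treat $l=j$. The first inequality follows from
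\[
D_k[u(p_j)](x+e_j)\le K\delta,\qquad D_k[u(p_j)](x)\ge0.
\]
For the second, put $\eta:=D_k[\bar u(p_j)]$. Then $\eta(x)\ge0$ and $\eta(x-e_j)\le K\delta$, and
\[
D_jD_k[m_jr_j](x)=\begin{cases}m_j(x_j+1)\eta(x)-m_j(x_j)\eta(x-e_j),&j\ne k,\\
\mu_j(x_j+2)\eta(x)-\mu_jx_j\eta(x-e_j),&j=k.\end{cases}
\]
This proves (\ref{claim}).

Summing over $l$ gives $D_jD_kz(x)\ge-KU$. Lemma \ref{L4} with $F=-G$ then gives $D_jD_k[G(z)](x)\le KU$. Since $h$ is linear, (\ref{OE}) yields $\sigma_{jk}'(x)\le KU$, as required.

\smallskip
\emph{Step 2.} Suppose that $z(x)>z(y)$, where $y=x+e_j$. We estimate the contribution of each term of (\ref{zd}) to $z'(x)-z'(y)$. The first term contributes at most $0$, and the second at most $KU$.

The third term contributes, for each $l$, the product of $\lambda_l$ and
\[
m_l^+(y_l)u(p_l(y))-m_l^+(x_l)u(p_l(x)).
\]
If $(j,l)$ is admissible, the two coefficients agree, and this is at most $K\delta$. Otherwise $l=j$ and $s_j=1$. Then $m_j^+(y_j)=0$, and the expression is nonpositive.

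For the last two terms we use an elementary fact:
\begin{equation}\label{prod}
-K\le X\le K\delta\ \text{ and }\ -KU\le Z\le K(1+n)\quad\Longrightarrow\quad XZ\le KU.
\end{equation}
To see it, treat separately the cases in which both factors are positive and both are negative.

Let $l\ne j$. Since $z(x+e_l)\le z(y+e_l)+U$ and $z(x)>z(y)$, we have $D_lz(x)\le D_lz(y)+U$. Therefore
\[
e^{\gamma p_l(x)}D_lz(x)-e^{\gamma p_l(y)}D_lz(y)\le\big(e^{\gamma p_l(x)}-e^{\gamma p_l(y)}\big)D_lz(y)+KU\le KU.
\]
Here (\ref{prod}) applies because $p_l(y)\le p_l(x)+\delta$ and $\gamma\le0$. If $x_l\ge1$, then $z(y-e_l)\ge z(x-e_l)-U$ and $z(y)<z(x)$ give $\Gamma_l(y)\le\Gamma_l(x)+KU$. Therefore
\[
w_l(y)\Gamma_l(y)-w_l(x)\Gamma_l(x)\le\big(w_l(y)-w_l(x)\big)\Gamma_l(x)+KU\le KU.
\]
Here (\ref{prod}) applies because $p_l(y-e_l)\le p_l(x-e_l)+\delta$ and $\gamma\le0$. For $l=j$, the same two final bounds follow directly from
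\[
D_jz(x)<0,\qquad D_jz(y)\ge-U,\qquad\Gamma_j(y)\le0,\qquad\Gamma_j(x)\ge-KU.
\]
The capacities at $x$ and $y$ are at most $K(1+n)$. Altogether $z'(x)-z'(y)\le K(1+n)U$.

Lemma \ref{Lmax} now gives (\ref{cone}) throughout the period. \fin

\par\noindent\textit{Proof of Theorem \ref{T3}: necessity.} Suppose that $1<s_2<\infty$. There will be no holding costs, and arrivals only at station 2. Take $g(x)=x_1+\theta x_2$ with a small $\theta>0$. We write $(i,n)$ for the state $ie_1+ne_2$, and use four periods.

Periods 1 and 2 have length one and $\kappa=0$. Period 1 has $A=\{1\}$ and no arrivals. Period 2 has $A=\{0\}$ and $\lambda_2=1$. In these periods $G$ is linear. So the solution at $\tau=2$ is a sum $\psi_1(x_1)+\psi_2(x_2)$ of one-station solutions, and its index is nondecreasing by Corollary \ref{Cor}.

As $\theta\to0$, we have $\psi_2(n)=\theta F(n)+O(\theta^2)$ for each $n$. Here $F(n)=\mathbb{E}[F_0(n+M)]$, the variable $M$ is Poisson with mean one, and $F_0(n)$ is the mean number of customers left out of $n$ after service at speed one for one unit of time. The increment $F_0(n)-F_0(n-1)$ is the probability that the $n$-th customer in line is still present. It is nondecreasing in $n$, and strictly larger for $n=s_2+1$ than for $n=s_2$. Hence
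\begin{equation}\label{convex}
F(2)-2F(1)+F(0)>0.
\end{equation}

At $\tau=2$, the index at $(1,0)$ is positive and does not depend on $\theta$. Let $\rho$ be half of it. The index at $(0,n)$ is at most $s_2\mu_2\bar u(\theta)$, which is less than $\rho$ for small $\theta$. Period 3 is a clearing period with price $\rho$. By Lemma \ref{Lclear}, its limit $\hat\psi$ has index $\rho$ at every $(1,n)$, and $\hat\psi(0,n)=\psi_1(0)+\psi_2(n)$.

Put $\chi_n:=\hat\psi(1,n)-\hat\psi(1,0)$ and $P:=\hat\psi(1,0)-\hat\psi(0,0)$, so that $\mu_1\bar u(P)=\rho$. Since $s_2\ge2$,
\[
\mu_1\bar u\big(P+\chi_n-\psi_2(n)+\psi_2(0)\big)+n\mu_2\bar u(\chi_n-\chi_{n-1})=\rho,\qquad n=1,2.
\]
It follows that $\chi_n$ lies between $\chi_{n-1}$ and $\psi_2(n)-\psi_2(0)$, so $\chi_n=O(\theta)$. With $\hat\mu:=\mu_1-\gamma\rho>0$, linearization gives
\[
\hat\mu\big(\chi_n-\theta F(n)+\theta F(0)\big)+n\mu_2(\chi_n-\chi_{n-1})=O(\theta^2),\qquad n=1,2.
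\]
Subtract twice the first of these equations from the second:
\[
(\hat\mu+2\mu_2)(\chi_2-2\chi_1)=\theta\hat\mu\big(F(2)-2F(1)+F(0)\big)+O(\theta^2).
\]
By (\ref{convex}), we can fix $\theta$ so that $D_2\hat\psi(1,1)>D_2\hat\psi(1,0)$.

Period 4 has the same data as period 2. Start it from $\hat\psi$. By (\ref{zd}), at its initial instant,
\[
z(1,n)=\rho,\qquad z'(1,n)=-\mu_2\,u\big(D_2\hat\psi(1,n)\big),\qquad n=0,1.
\]
So $z(1,0)>z(1,1)$ after a short time, which we take as the length of period 4. By stability, this inequality persists when period 3 has a large finite length. Lemma \ref{Lkink} completes the proof. \fin

\par\noindent\textit{Proof of Theorem \ref{T4}.} Suppose that all $s_k=\infty$ and all $\mu_k=\mu$. Take the solution for one station with $m_i=\mu i$ and arrival rate $\sum_k\lambda_k$, and evaluate it at $|x|$. This is a regular solution of (\ref{OE}), and its index is the one-station index at $|x|$. Corollary \ref{Cor}, applied in each period, shows that $f^*$ is monotone.

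For the converse we may take $\gamma=1$, after rescaling the costs. There are two cases. In both we start without arrivals or holding costs.

\smallskip
\emph{Case 1: the rates differ, say $\mu_1>\mu_2$.} Put $R:=2+\mu_1/\mu_2$ and $\bar\mu:=(\mu_1+\mu_2)/2$. Fix $T_0>1$ such that
\begin{equation}\label{T0}
Re^{-\bar\mu(T_0-1)}<e^{-\mu_2T_0}.
\end{equation}
For a large $B$, put $\rho:=\mu_1-1/B\ge\bar\mu$ and $\alpha:=e^{B\mu_2}$. Take
\[
A=[1,1+B],\qquad\kappa(a)=\rho(a-1),\qquad g(x)=|x|\log\alpha.
\]
The additive constant in $\kappa$ does not affect optimality. We have $G(\zeta)=-\zeta-B(\zeta-\rho)^+$, $\psi'=G(z)\le0$ and $\psi(\tau,0)=0$. Write $\varphi_1,\varphi_2,\varphi_{12}$ for the values of $e^\psi$ at $e_1,e_2,e_1+e_2$, and similarly for $z$.

Since $z_k=\mu_k(1-1/\varphi_k)<\mu_k$ for $k=1,2$,
\[
\alpha e^{-(\mu_1+1)\tau}\le\varphi_1(\tau)\le\alpha,\qquad\alpha e^{-\mu_2\tau}\le\varphi_2(\tau)\le\alpha.
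\]
For large $B$ it follows that $\varphi_1>\mu_1B$ on $[0,T_0]$, which means that $z_1>\rho$ there. Using the speed $1+B$ to bound $G$ from above, we get
\begin{align*}
\varphi_{12}'&\le\rho B\varphi_{12}-(1+B)\big((\mu_1+\mu_2)\varphi_{12}-\mu_1\varphi_2-\mu_2\varphi_1\big)\\
&\le(1+B)\big((\mu_1+\mu_2)\alpha-\mu_2\varphi_{12}\big).
\end{align*}
As $\varphi_{12}(0)=\alpha^2$, this gives $\varphi_{12}(1)\le R\alpha$.

Suppose that $z_{12}\ge\rho$ throughout $[1,T_0]$. Then $\varphi_{12}'\le-\bar\mu\varphi_{12}$ there. Since $\psi$ is nondecreasing in the state,
\[
\alpha e^{-\mu_2T_0}\le\varphi_2(T_0)\le\varphi_{12}(T_0)\le R\alpha e^{-\bar\mu(T_0-1)},
\]
which contradicts (\ref{T0}). Hence $z_{12}(T)<\rho<z_1(T)$ for some $T\in[1,T_0]$.

By stability, these inequalities persist with small positive arrival and holding rates. Take the horizon $T$. By Lemma \ref{Lver}, an optimal deterministic Markov policy uses the highest speed at $e_1$ and the lowest at $e_1+e_2$ for almost all small $t$. It is not monotone.

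\smallskip
\emph{Case 2: the rates are equal, and some station has finitely many servers.} Say $s:=s_2<\infty$. After rescaling the speeds, all $\mu_k=1$. Take $g(x)=|x|\log\alpha$ with $\alpha>2(s+1)$. Period 1 is a clearing period with price $\rho:=s+1/2$.

The index of $g$ is the number of busy servers multiplied by $1-1/\alpha$. Among the states $(i,n)$ with $i\le1$, it exceeds $\rho$ exactly when $i=1$ and $n\ge s$. Let $\hat\psi$ be the limit in Lemma \ref{Lclear}, and put $\omega_n:=e^{\hat\psi(1,n)}/\alpha^n$. Then $e^{\hat\psi(0,n)}=\alpha^n$ and $\omega_{s-1}=\alpha$. For $n\ge s$, the index at $(1,n)$ equals $\rho$, which means that
\[
\omega_n=2\big(1+s\,\omega_{n-1}/\alpha\big).
\]
Since $\omega_s=2(1+s)<\omega_{s-1}$, induction shows that $\omega_n$ is strictly decreasing for $n\ge s-1$.

Period 2 has $A=\{1\}$ and $\kappa=0$. Start it from $\hat\psi$. By (\ref{zd}), at its initial instant,
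\[
z(1,n)=\rho,\qquad z'(1,n)=-\frac{\rho-s(1-1/\alpha)}{\omega_n},\qquad n\ge s+1.
\]
So $z(1,s+1)>z(1,s+2)$ after a short time, which we take as the length of period 2. By stability, this persists when period 1 has a large finite length. Lemma \ref{Lkink} completes the proof. \fin

\section{Conclusion}\label{Scon}

Studying the evolution of the index gives structural results for risk-sensitive CTMDPs with unbounded rates, without uniformization. For rates and costs with bounded increments, it yields an exact monotonicity criterion for one station, the form of the optimal policy in the example of \cite{GLZ}, and a classification of parallel systems with a common speed.

Two questions are left open. Our counterexamples for parallel stations use positive terminal costs, and all but Case 1 of Theorem \ref{T4} use several periods; the classification may differ for time-homogeneous problems without a terminal cost. We have also not decided whether the equality of the holding rates is needed in Theorem \ref{T3} when $\gamma<0$.

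\end{document}
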